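\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{On Gradient Scattering in Adversarial Training:\\
The Exact Worst-Case Probability of Large Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often stochastic gradient descent can meet a large gradient during adversarial training.
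Let $\epsilon$ be the adversarial budget and $L_{\theta\x}$ the Lipschitz constant of the parameter gradient with respect to the input.
For smooth nonconvex losses and exact attacks, we prove that the worst-case asymptotic probability of a gradient of norm at least $\gamma\epsilon L_{\theta\x}$ equals $1-\sqrt{1-\gamma^{-2}}$ for $1\le\gamma\le\sqrt2$, equals $1-\gamma/2$ for $\sqrt2\le\gamma\le2$, and is zero beyond.
After $T$ iterations, the worst case exceeds this limit by $\Theta(T^{-1/2})$ for every $\gamma>1$ other than $2$.
The upper bound is dimension-free, allows any bounded noise variance, and degrades at most linearly with the suboptimality of the attack.
For attacks of arbitrary quality, we show that the exact limit is $(2\gamma-1)^{-2}$.
These results replace the bound $4/(\gamma^2-2\gamma+4)$, stated by Liu et al.\ for $\gamma\ge2$, with bounds that cannot be improved at any threshold.
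\end{abstract}

\section{Introduction}

Adversarial training~\cite{madry} fits a model to the worst perturbation of each input within a given budget.
The maximization over perturbations creates kinks in the objective, even when the underlying loss is smooth.
Stochastic gradient descent (SGD) may keep crossing these kinks, so its gradients need not vanish.

Liu et al.~\cite{liu} call the abrupt changes of the gradient \emph{gradient scattering} and quantify their effect.
Put $r=\epsilon L_{\theta\x}$.
Their Theorem~2 states that, for a long run of SGD with step size proportional to $T^{-1/2}$,
\begin{equation}\label{eq:liu}
P\big(\|\nabla_\theta\Loss_\epsilon(\theta_t)\|>\gamma r\big)<\frac{4}{\gamma^2-2\gamma+4}\qquad(\gamma\ge2),
\end{equation}
where the iteration $t$ is drawn at random.
This bound equals $1$ at $\gamma=2$, does not cover smaller thresholds, and has no matching lower bound.

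Under the same assumptions, we show that the best possible right-hand side is
\begin{equation}\label{eq:psi}
\Psi(\gamma)=
\begin{cases}
1, & 0<\gamma\le1,\\
1-\sqrt{1-\gamma^{-2}}, & 1\le\gamma\le\sqrt2,\\
1-\gamma/2, & \sqrt2\le\gamma\le2,\\
0, & \gamma\ge2.
\end{cases}
\end{equation}
This function is continuous, and its whole descent from $1$ to $0$ takes place before~\eqref{eq:liu} becomes informative.
We first construct locally linear losses that attain $\Psi$, and then prove that no nonlinear model does worse.

\paragraph{Contributions.}
1) For exact attacks, we identify $\Psi$ as the worst-case asymptotic probability at every threshold.
For $\gamma>1$, $\gamma\neq2$, we also prove upper and lower bounds of order $T^{-1/2}$ on the excess over this limit.
2) We prove the upper bound for general step sizes and for inexact attacks, and derive a version that holds along a single run.
3) For arbitrary attacks, we identify the worst-case asymptotic probability as $(2\gamma-1)^{-2}$.
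This upper bound extends to the relaxed smoothness conditions proposed in~\cite{liu} for ReLU networks.

\paragraph{Notation and Terminology.}
We write $\|\cdot\|$ for the Euclidean norm, $[T]=\{0,\dots,T-1\}$, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$.
The inputs are $\x_1,\dots,\x_N\in\R^m$ and the parameters are $\theta\in\R^n$.
The loss $g(\x,\theta)$ is continuous and nonnegative, as the cross-entropy is, and labels are suppressed.
For $p\in[1,\infty]$, the clean and adversarial losses are
\[
\Loss(\theta)=\frac1N\sum_{i=1}^N g(\x_i,\theta),\qquad
\Loss_\epsilon(\theta)=\frac1N\sum_{i=1}^N\max_{\|\x'-\x_i\|_p\le\epsilon}g(\x',\theta).
\]
Let $\E_t$ denote expectation given the history up to the iterate $\theta_t$.
At iteration $t$, an \emph{attack} selects possibly random points $\x'_{t,i}$ with $\|\x'_{t,i}-\x_i\|_p\le\epsilon$.
Its \emph{gradient} and its \emph{gap} are
\[
\vv_t=\E_t\frac1N\sum_i\nabla_\theta g(\x'_{t,i},\theta_t),\qquad
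\delta_t=\Loss_\epsilon(\theta_t)-\E_t\frac1N\sum_i g(\x'_{t,i},\theta_t)\ge0.
\]
The attack is \emph{exact} if $\delta_t=0$ for all $t$.
Starting from a fixed $\theta_0$, SGD uses deterministic step sizes $\alpha_t>0$ and the update
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\alpha_t\widehat\vv_t,\qquad
\E_t\widehat\vv_t=\vv_t,\qquad
\E_t\|\widehat\vv_t-\vv_t\|^2\le\sigma^2 .
\end{equation}
Sums over $t$ run over $[T]$.
The index $\tau\in[T]$ is independent of the run, with $P(\tau=t)$ proportional to $\alpha_t$.

\section{Related Work}\label{sec:related}

\paragraph{Convergence of Adversarial Training.}
When the inner problem is strongly concave, the adversarial loss is smooth and the usual theory of SGD applies~\cite{sinha,wang}.
Without concavity, the closest results are~\eqref{eq:liu} and the analysis of approximately smooth losses by Xiao et al.~\cite{xiao}.
The latter bounds the expected squared gradient norm by a quantity whose limit is at least $4r^2$ and grows with $\sigma$.

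Adversarial training is also SGD on the clean loss with a bias of norm at most $r$.
The descent argument for biased SGD~\cite{ajalloeian}, with the term $\|\vv_t\|^2$ retained, gives $\E[\|\vv_\tau\|^2+\|\nabla\Loss(\theta_\tau)\|^2]\le r^2+o(1)$.
Markov's inequality then gives the asymptotic tail bound $1/(\gamma^2+(\gamma-1)^2)$.
Both of our curves lie strictly below it for every $\gamma>1$.

\paragraph{Nonsmooth Optimization.}
For weakly convex objectives, Davis and Drusvyatskiy~\cite{davis} show that SGD drives the gradient of the Moreau envelope to zero at rate $T^{-1/4}$.
Jin et al.~\cite{jin} extend their argument to approximate inner maximization.
We use this argument in Lemma~\ref{lem:moreau}, and the case $\gamma>2$ of our main theorem is a short consequence of it.
The new work concerns $1<\gamma\le2$, where large gradients can occur arbitrarily close to a minimizer.

Bolte, Pauwels and R\'ios-Zertuche~\cite{bolte} prove that the subgradients met near a limit point average to zero, a property they name oscillation compensation.
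Stochastic versions appear in~\cite{bianchi,schechtman}.
These are asymptotic statements about bounded trajectories with vanishing step sizes.
They motivate the form of $\Psi$, but give no rate and are not used in our proofs.
Our comparison of an iterate with an earlier one is borrowed from last-iterate analyses of convex SGD~\cite{shamir}.

\section{Theoretical Analysis}

We work under the smoothness conditions of~\cite{liu}.
Throughout, $r=\epsilon L_{\theta\x}>0$ and $L_{\theta\theta}>0$.

\begin{assumption}\label{ass:smooth}
The loss $g$ is differentiable in $\theta$, and for all arguments
\begin{align*}
|g(\x,\theta)-g(\x,\theta')|&\le L_\theta\|\theta-\theta'\|,\\
\|\nabla_\theta g(\x,\theta)-\nabla_\theta g(\x,\theta')\|&\le L_{\theta\theta}\|\theta-\theta'\|,\\
\|\nabla_\theta g(\x,\theta)-\nabla_\theta g(\x',\theta)\|&\le L_{\theta\x}\|\x-\x'\|_p .
\end{align*}
\end{assumption}

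By the Danskin--Clarke formula~\cite{clarke}, $\partial\Loss_\epsilon(\theta)$ is the average over $i$ of the convex hulls of the gradients $\nabla_\theta g(\x',\theta)$ at the maximizers $\x'$ for $\x_i$.
The gradients of exact attacks are therefore precisely the subgradients of $\Loss_\epsilon$.
We call $\alpha_t=1/(L_{\theta\theta}\sqrt T)$ the \emph{standard step size}.
An exact attack with the standard step size is the setting of~\eqref{eq:liu}.

\subsection{Locally Linear Losses}\label{sec:linear}

Suppose that $g$ is linear in $\theta$ on a region which the iterates never leave, and let $r=1$.
The clean gradient is then a fixed vector $\cc$, and every $\vv_t$ lies in the unit ball around $\cc$.
Since the iterates stay bounded, the $\vv_t$ average to zero in the long run.
Large gradients must therefore be balanced by gradients pointing against $\cc$, and these are short when $\|\cc\|$ is close to $1$.

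For $\gamma\ge\sqrt2$, the worst arrangement consists of one long and one short gradient on a line.
For $\gamma<\sqrt2$, it uses two long gradients whose components orthogonal to $\cc$ cancel.
Gradient descent can realize both arrangements.

\begin{proposition}\label{prop:lower}
Let $p\in\{1,2,\infty\}$ and $\gamma>1$.
There are a loss satisfying Assumption~\ref{ass:smooth} with $L_\theta=\gamma r$, $N=1$ and $m=n=2$, and a point $\theta_0$, both independent of $T$, with the following property.
With an exact attack, no noise and the standard step size, for all large $T$,
\[
P(\|\vv_\tau\|\ge\gamma r)\ge\Psi(\gamma)+\frac1{4\gamma\sqrt T}.
\]
For $\gamma\le1$, probability $1$ is attained.
For any other $p$, the limit inferior of the probability can be made arbitrarily close to $\Psi(\gamma)$ by taking $m$ large.
\end{proposition}

The construction is in Appendix~\ref{app:lower}.
It does not rely on unfavorable tie-breaking, since $\Loss_\epsilon$ is differentiable at all its iterates.

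\subsection{General Nonlinear Models}

In a nonlinear model, the clean gradient changes along the trajectory and the iterates need not stay bounded.
Our main theorem shows that neither this freedom nor the noise raises the limit.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:smooth} hold, and run~\eqref{eq:sgd} with any attack and with $\alpha_t\le1/(4L_{\theta\theta})$.
Define
\[
\eta=\frac{1+L_{\theta\theta}\Loss_\epsilon(\theta_0)/r^2+L_{\theta\theta}^2\sum_t\alpha_t^2}{L_{\theta\theta}\sum_t\alpha_t}
+\frac{L_{\theta\theta}}{r^2}\,\E\delta_\tau .
\]
For every $\gamma>0$ with $\gamma\ne2$, there is a constant $C$, depending only on $\gamma$, $L_\theta/r$ and $\sigma/r$, such that
\begin{equation}\label{eq:main}
P(\|\vv_\tau\|\ge\gamma r)\le\Psi(\gamma)+C\eta .
\end{equation}
In particular, for an exact attack and the standard step size, $\eta=(2+L_{\theta\theta}\Loss_\epsilon(\theta_0)/r^2)/\sqrt T$, and
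\[
\limsup_{T\to\infty}P(\|\vv_\tau\|\ge\gamma r)\le\Psi(\gamma)\qquad\text{for every }\gamma>0,\text{ including }\gamma=2 .
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof.
By Proposition~\ref{prop:lower}, neither the limit $\Psi(\gamma)$ nor, for $\gamma>1$, the order $T^{-1/2}$ can be improved.
At $\gamma=2$, the bound in~\eqref{eq:liu} is $1$ while the true limit is $0$.

The proof bounds the indicator of a large gradient by $\Psi(\gamma)+k_t\ip{\nabla\Loss(\theta_t)}{\vv_t}$, for a weight $k_t$ depending on $\|\nabla\Loss(\theta_t)\|$.
With a constant weight, the last term would telescope.
Our weight varies, and the resulting error is controlled by the fluctuation of the clean loss over a window of order $\sqrt T$ iterations.
This fluctuation can be of order $T^{-1/4}$.
We show, however, that it exceeds order $T^{-1/2}$ only when the bound on the indicator has enough slack to absorb it.

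With decreasing step sizes, the same curve bounds the frequency of large gradients in an individual run.

\begin{corollary}\label{cor:path}
Let Assumption~\ref{ass:smooth} hold, let the attack be exact, and let $\alpha_t\to0$ with $\sum_{t\ge0}\alpha_t=\infty$.
Almost surely on the event $\{\sup_t\Loss_\epsilon(\theta_t)<\infty\}$, for all $\gamma>0$,
\[
\limsup_{T\to\infty}\frac{\sum_t\alpha_t\mathbf 1\{\|\vv_t\|\ge\gamma r\}}{\sum_t\alpha_t}\le\Psi(\gamma).
\]
\end{corollary}

We prove this in Appendix~\ref{app:path}.
The step sizes need not be square-summable.

\subsection{Arbitrary Attacks}

Theorem~\ref{thm:main} applies to projected gradient attacks through their average gap.
That gap may be large or unknown, so we also determine what follows from the budget constraint alone.

\begin{theorem}\label{thm:any}
Let Assumption~\ref{ass:smooth} hold and let $\gamma>1$.
For any attack and any step sizes,
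\begin{equation}\label{eq:any}
P(\|\vv_\tau\|\ge\gamma r)\le\frac1{(2\gamma-1)^2}
\left(1+\frac{4\Loss(\theta_0)+2L_{\theta\theta}(L_\theta^2+\sigma^2)\sum_t\alpha_t^2}{r^2\sum_t\alpha_t}\right).
\end{equation}
Conversely, for every $p$ and $\zeta>0$, there are a loss satisfying Assumption~\ref{ass:smooth} with $n=2$, a point $\theta_0$, and a deterministic attack depending only on the current parameters, such that noiseless descent with the standard step size satisfies
\[
\liminf_{T\to\infty}P(\|\vv_\tau\|\ge\gamma r)\ge(2\gamma-1)^{-2}-\zeta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:any}.
In the lower bound, the attack drives the parameters around a loop, up a gentle slope of the clean loss and down a steep one.
Thus inexact attacks can sustain gradients above $2r$ indefinitely, whereas exact attacks cannot.
Table~\ref{tab:compare} compares the bounds, and Appendix~\ref{app:relu} treats ReLU networks.

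\begin{table}[ht]
\centering
\begin{tabular}{llcccccc}
\toprule
Bound & Attack & $\gamma=1.1$ & $1.25$ & $1.5$ & $1.75$ & $2$ & $3$\\
\midrule
Liu et al.~\cite{liu} & exact & -- & -- & -- & -- & $1$ & $0.571$\\
Derived from~\cite{ajalloeian,davis} & exact & $0.820$ & $0.615$ & $0.400$ & $0.276$ & $0.200$ & $0$\\
Theorem~\ref{thm:main} (tight) & exact & $0.583$ & $0.400$ & $0.250$ & $0.125$ & $0$ & $0$\\
Theorem~\ref{thm:any} (tight) & any & $0.694$ & $0.444$ & $0.250$ & $0.160$ & $0.111$ & $0.040$\\
\bottomrule
\end{tabular}
\caption{Asymptotic tail bounds at threshold $\gamma r$. The second row combines the two deductions described in Section~\ref{sec:related}.}
\label{tab:compare}
\end{table}

\section{Discussion}

\paragraph{The earlier bound.}
The proof of~\eqref{eq:liu} in~\cite{liu} approximates the expected norm of the stochastic gradient by the norm of its mean.
Moreover, its last rearrangement yields $4/(\gamma-2)^2$ rather than the stated expression.
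Our proofs do not depend on that argument, and Theorem~\ref{thm:main} confirms that~\eqref{eq:liu} does hold for large $T$.

\paragraph{Noise and dimension.}
The worst-case limits do not depend on $\sigma$, and two parameters suffice to reach them.
Smaller batches and larger models therefore cannot push the frequency of large gradients above these curves.
This statement concerns $\vv_t$; the mini-batch gradient $\widehat\vv_t$ also contains the noise.

\paragraph{Remaining questions.}
At the single threshold $\gamma=2$, we determine the limit but not the rate.
Our constant $C$ is not uniform as $\gamma$ approaches $1$ or $2$.
We also do not determine the exact curve for a fixed positive gap, which lies between those of Theorems~\ref{thm:main} and~\ref{thm:any}.

\section{Conclusion}

We have found the exact worst-case asymptotic probability of large gradients in adversarial training with SGD.
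It is $\Psi(\gamma)$ for exact attacks, with an optimal $T^{-1/2}$ correction for $\gamma>1$, $\gamma\ne2$.
For arbitrary attacks, it is $(2\gamma-1)^{-2}$.
Any smaller bound must use more about the model than Assumption~\ref{ass:smooth}.

\appendix

\section{Extension to ReLU Networks}\label{app:relu}

To cover ReLU networks, \cite{liu} allows the gradient to have bounded jumps.

\begin{assumption}\label{ass:relu}
The loss $g$ is $L_\theta$-Lipschitz in $\theta$.
The symbol $\nabla_\theta g$ denotes a bounded measurable field that, for each $\x$, equals the gradient at almost every $\theta$.
It satisfies the last two inequalities of Assumption~\ref{ass:smooth} with constants $D_{\theta\theta}$ and $D_{\theta\x}$, respectively, added to their right-hand sides.
\end{assumption}

\begin{corollary}\label{cor:relu}
Let Assumption~\ref{ass:relu} hold and put $r'=r+D_{\theta\theta}+D_{\theta\x}$.
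For any attack, the standard step size and $\gamma>1$,
\[
\limsup_{T\to\infty}P(\|\vv_\tau\|\ge\gamma r')\le(2\gamma-1)^{-2}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:reluproof}.
Corollary~2 of~\cite{liu} uses the threshold $\gamma(r+\frac12D_{\theta\theta}+\frac12D_{\theta\x})$, which is at least $\gamma r'/2$.
At that threshold we obtain $(\gamma-1)^{-2}$, which is smaller than its bound $4/(\gamma^2-2\gamma+4)$ for every $\gamma>2$.

\section{Proofs}

Replacing $g(\x,\theta)$ by $L_{\theta\theta}r^{-2}g(\x,r\theta/L_{\theta\theta})$ divides gradients and $\sigma$ by $r$, multiplies step sizes by $L_{\theta\theta}$, and multiplies losses and gaps by $L_{\theta\theta}/r^2$.
Unless stated otherwise, we therefore assume $r=L_{\theta\theta}=1$.
We write
\[
\cc_t=\nabla\Loss(\theta_t),\qquad
\Delta_t=\Loss(\theta_{t+1})-\Loss(\theta_t),\qquad
B^2=L_\theta^2+\sigma^2,\qquad
S=\sum_t\alpha_t .
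\]
Thus $\eta=(1+\Loss_\epsilon(\theta_0)+\sum_t\alpha_t^2)/S+\E\delta_\tau$, and $\sum_t\alpha_t\E X_t=S\,\E X_\tau$ for any integrable sequence $X_t$ independent of $\tau$.

Assumption~\ref{ass:smooth} gives $\|\cc_t\|,\|\vv_t\|\le L_\theta$ and $\E_t\|\widehat\vv_t\|^2\le B^2$.
It also gives
\begin{gather}
\|\vv_t-\cc_t\|\le1,\label{eq:ball}\\
\ip{\vv_t}{\theta_t-\zz}\ge\Loss_\epsilon(\theta_t)-\Loss_\epsilon(\zz)-\delta_t-\tfrac12\|\theta_t-\zz\|^2\qquad(\zz\in\R^n),\label{eq:weak}\\
\E_t\Delta_t\le-\alpha_t\ip{\cc_t}{\vv_t}+\tfrac12\alpha_t^2B^2,\qquad
|\Delta_t|\le L_\theta\alpha_t\|\widehat\vv_t\|.\label{eq:descent}
\end{gather}
Here~\eqref{eq:ball} follows by averaging the third inequality of the assumption, and~\eqref{eq:descent} from the smoothness and Lipschitz continuity of $\Loss$.
For~\eqref{eq:weak}, average
\[
g(\x'_{t,i},\zz)\ge g(\x'_{t,i},\theta_t)+\ip{\nabla_\theta g(\x'_{t,i},\theta_t)}{\zz-\theta_t}-\tfrac12\|\zz-\theta_t\|^2
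\]
over $i$ and over the attack, and bound the left-hand side by $\Loss_\epsilon(\zz)$.
The iterates have finite second moments, so all expectations below are finite.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

For $1<\gamma<2$, we use the following notation here and in the next proof:
\begin{equation}\label{eq:lambda}
\Psi=\Psi(\gamma),\qquad s=1-\Psi,\qquad
\lambda=\begin{cases}s/(1+s),&\gamma\le\sqrt2,\\ \gamma-1,&\gamma>\sqrt2.\end{cases}
\end{equation}
In both cases $0<\lambda\le s<1$.
In the first case, $\gamma^2-1=s^2/(1-s^2)$.

\begin{proof}
Take a single input $\x_1=\zero\in\R^2$ and $\epsilon=1$, and let $\ee=(1,0)$.
Suppose first that $1<\gamma<2$.

\emph{The gradients.}
Define the unit vectors
\[
\uu_0=-\ee,\qquad
\uu_\pm=\begin{cases}\big(\gamma^2-1,\ \pm\gamma\sqrt{2-\gamma^2}\big),&\gamma\le\sqrt2,\\ \ee,&\gamma>\sqrt2.\end{cases}
\]
Their convex hull $\mathcal K$ contains $\zero$.
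Put $\vv^j=\lambda\ee+\uu_j$ for $j\in\{0,+,-\}$.
Then $\vv^0=-b\ee$ with $b=1-\lambda\in(0,1)$.
Let $h>0$ be the first coordinate of $\vv^\pm$, so that $h+b\le2$.

If $\gamma\le\sqrt2$, then $b=1/(1+s)$, $h=s/(1-s^2)$ and $\lambda^2=(\gamma^2-1)(1-2\lambda)$.
Hence $\|\vv^\pm\|^2=\lambda^2+2\lambda(\gamma^2-1)+1=\gamma^2$.
If $\gamma>\sqrt2$, then $b=2-\gamma$ and $\vv^\pm=\gamma\ee$.
In both cases,
\begin{equation}\label{eq:balance}
\|\vv^\pm\|=\gamma,\qquad \frac{b}{h+b}=\Psi,\qquad s\vv^0+\frac\Psi2(\vv^++\vv^-)=\zero .
\end{equation}

\emph{The loss.}
We need a map $U:\R^2\to\mathcal K$ with $U(\zero)=\zero$ that is $1$-Lipschitz from $\ell_p$ to $\ell_2$ and takes each value $\uu_j$ on the unit $\ell_p$ ball.
For $p=2$, use the Euclidean projection onto $\mathcal K$.
For $p\in\{1,\infty\}$, choose three vertices $\x^j$ of the unit ball, which are at mutual distance $2$, and set
\[
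U(\x)=\sum_j\big(1-\|\x-\x^j\|_p\big)_+\,\uu_j .
\]
Each summand is $1$-Lipschitz, and at most one is nonzero at any point.
If different summands $i,j$ are nonzero at $\x,\x'$, then
$\|U(\x)-U(\x')\|\le2-\|\x-\x^i\|_p-\|\x'-\x^j\|_p\le\|\x-\x'\|_p$.
So $U$ has the required properties.

Let $\phi$ be the bounded odd function with $\phi'(z)=\min\{1,(1-(|z|-3)/\gamma)_+\}$, and let $\Phi$ apply $\phi$ to both coordinates.
Define
\[
g(\x,\theta)=K+\ip{\lambda\ee+U(\x)}{\Phi(\theta)},
\]
with $K$ large enough that $g\ge0$.
We have $\|\lambda\ee+U(\x)\|\le\gamma$ and $|\phi'|\le1$, and $\phi'$ is $(1/\gamma)$-Lipschitz.
Thus Assumption~\ref{ass:smooth} holds with $L_\theta=\gamma$ and $L_{\theta\theta}=L_{\theta\x}=1$.
On $[-3,3]^2$ we have $\Loss_\epsilon(\theta)=K+\max_j\ip{\vv^j}{\theta}$, and the maximum is nonnegative by~\eqref{eq:balance}.

\emph{The trajectory.}
Let $\alpha=T^{-1/2}$ and $\xi_t=\ip{\ee}{\theta_t}$.
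Choose $\theta_0$ with $\xi_0\ge1$ and $\|\theta_0\|\le2$.
Ties between distinct vectors $\vv^j$ occur on at most three lines.
We choose $\theta_0$ outside the countably many translates of these lines by integer combinations of the vectors $T^{-1/2}\vv^j$, $T\ge1$.

By induction, $\theta_t$ lies inside $(-3,3)^2$, no tie occurs, and $\vv_t$ is the maximizing $\vv^j$.
Indeed, $\ip{\vv_t}{\theta_t}\ge0$ gives $\|\theta_{t+1}\|^2\le\|\theta_t\|^2+4\alpha^2$, so $\|\theta_t\|^2\le8$ for $t\le T$.

If $\vv_t=\vv^\pm$, then $\xi_{t+1}=\xi_t-\alpha h$.
If $\vv_t=\vv^0$, then $-b\xi_t\ge0$, so $\xi_{t+1}\le\alpha$.
Hence $\xi_t\le\max\{2-t\alpha h,\alpha\}$, and $\xi_T\le1/2$ once $T\ge\max\{4,4/h^2\}$.
Let $P_T$ be the fraction of iterations with $\vv_t=\vv^\pm$.
Then
\[
\tfrac12\le\xi_0-\xi_T=\sqrt T\,\big(hP_T-b(1-P_T)\big)=\sqrt T\,(h+b)(P_T-\Psi).
\]
This gives $P_T\ge\Psi+1/(4\sqrt T)$.

\emph{Other thresholds.}
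For $\gamma\ge2$, take $g(\x,\theta)=K+\gamma\phi(\ip{\ee}{\theta})$ and $\theta_0=\zero$.
The gradient has norm $\gamma$ at every $t\le3\sqrt T/\gamma$, which suffices.
For $\gamma=1$, use the construction above with $\lambda=0$ and $\uu_\pm=\ee$.
All gradients then have norm $1$, which also settles $\gamma<1$.

\emph{Other norms.}
Let $p^*$ be the dual exponent of $p$ and let $\zeta>0$.
By Dvoretzky's theorem~\cite{dvoretzky}, for large $m$ there is a matrix $\mathbf A\in\R^{m\times2}$ with $\|\uu\|\le\|\mathbf A\uu\|_{p^*}\le(1+\zeta)\|\uu\|$ for all $\uu$.
The image of the unit $\ell_p$ ball under $\mathbf A^\top$ has support function $\uu\mapsto\|\mathbf A\uu\|_{p^*}$.
It therefore lies between the disks of radii $1$ and $1+\zeta$.

Take the Euclidean example for the threshold $(1+\zeta)\gamma$ and replace its loss by $g(\mathbf A^\top\x,\theta)$.
The attack can reach the same values of $U$, so the trajectory is unchanged, while now $r=1+\zeta$.
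The limit inferior of the probability is at least $\Psi((1+\zeta)\gamma)$, which tends to $\Psi(\gamma)$ as $\zeta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need four lemmas.
The letter $C$ denotes constants that depend only on $\gamma$, $L_\theta$ and $\sigma$ and may change from line to line.

The first lemma is the geometric inequality behind $\Psi$.
For $1<\gamma<2$, recall~\eqref{eq:lambda} and define
\[
w(a)=\frac{\gamma^2+a^2-1}{2}+\frac{(\gamma-1-a)_+}{\Psi}\qquad(a\ge0).
\]

\begin{lemma}\label{lem:geometry}
Let $1<\gamma<2$ and $\|\vv-\cc\|\le1$.
Put $a=\|\cc\|$, $H=\mathbf1\{\|\vv\|\ge\gamma\}$ and $\qq=(1-\lambda)\cc+\lambda\vv$.
Then
\begin{gather}
\ip{\cc}{\vv}\ge\frac{\gamma^2-1}{2}H-\frac14(1-H),\label{eq:sign}\\
H+\frac{(1-H)\|\qq\|^2}{2w(a)}\le\Psi+\frac{s}{w(a)}\ip{\cc}{\vv}.\label{eq:certificate}
\end{gather}
\end{lemma}

\begin{proof}
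Let $\uu=\vv-\cc$.
If $H=1$, then $a\ge\gamma-1$ and $\ip{\cc}{\vv}=\frac12(\|\vv\|^2+a^2-\|\uu\|^2)\ge w(a)$.
Both claims follow, since $\Psi+s=1$.

Let $H=0$ and put $\beta=a+\ip{\cc}{\uu}\ge0$.
Then $\ip{\cc}{\vv}=\beta-a(1-a)\ge-1/4$, which is~\eqref{eq:sign}.
Moreover,
\[
\Psi w(a)+s\ip{\cc}{\vv}=Q(a)+(\gamma-1-a)_++s\beta,\qquad
Q(a)=\frac{1+s}{2}a^2-sa+\frac{\Psi(\gamma^2-1)}{2}.
\]
Substituting the values of $s$ and $\lambda$ gives
\[
Q(a)=\frac{1+s}{2}(a-\lambda)^2+
\begin{cases}0,&\gamma\le\sqrt2,\\ (\gamma^2/2-1)(a-\lambda),&\gamma>\sqrt2.\end{cases}
\]
In the second case, $0<\gamma^2/2-1<1$ and $\lambda=\gamma-1$.
So in both cases $Q(a)+(\gamma-1-a)_+\ge\frac12(a-\lambda)^2$.
Since $s\ge\lambda$ and $\|\uu\|\le1$,
\[
\Psi w(a)+s\ip{\cc}{\vv}\ge\tfrac12(a-\lambda)^2+\lambda\beta
=\tfrac12\big(a^2+2\lambda\ip{\cc}{\uu}+\lambda^2\big)\ge\tfrac12\|\cc+\lambda\uu\|^2=\tfrac12\|\qq\|^2 .
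\]
Dividing by $w(a)>0$ proves~\eqref{eq:certificate}.
\end{proof}

The second lemma uses the Moreau envelope, following~\cite{davis,jin}.
Define
\[
M(\theta)=\min_{\zz}\big\{\Loss_\epsilon(\zz)+\|\zz-\theta\|^2\big\},\qquad \Gamma=\Loss_\epsilon-M .
\]
The function $\Loss_\epsilon+\frac12\|\cdot\|^2$ is an average of maxima of convex functions.
Hence the minimization is strongly convex, and its solution is unique and continuous in $\theta$.
Both $M$ and $\Gamma$ lie between $0$ and $\Loss_\epsilon$.

\begin{lemma}\label{lem:moreau}
We have $\E\,\Gamma(\theta_\tau)\le C\eta$.
Moreover, $\Gamma(\theta)\ge\frac16(\|\nabla\Loss(\theta)\|-1)_+^2$ for every $\theta$.
\end{lemma}

\begin{proof}
Let $\zz$ attain the minimum in $M(\theta_t)$.
By~\eqref{eq:weak}, $\ip{\vv_t}{\theta_t-\zz}\ge\Gamma(\theta_t)-\delta_t$.
Using the same $\zz$ to bound $M(\theta_{t+1})$, we get
\[
\E_tM(\theta_{t+1})\le M(\theta_t)-2\alpha_t\big(\Gamma(\theta_t)-\delta_t\big)+\alpha_t^2B^2 .
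\]
Taking expectations and summing gives $\E\,\Gamma(\theta_\tau)\le\E\delta_\tau+(\Loss_\epsilon(\theta_0)+B^2\sum_t\alpha_t^2)/(2S)$.

For the second claim, let $a=\|\nabla\Loss(\theta)\|>1$.
For every $\x'$ in the budget of $\x_i$ and every $\dd$,
\[
g(\x',\theta+\dd)\le g(\x',\theta)+\ip{\nabla_\theta g(\x_i,\theta)}{\dd}+\|\dd\|+\tfrac12\|\dd\|^2 .
\]
Maximizing over $\x'$ and averaging over $i$ gives
$M(\theta)\le\Loss_\epsilon(\theta)+\ip{\nabla\Loss(\theta)}{\dd}+\|\dd\|+\frac32\|\dd\|^2$.
Take $\dd$ of length $(a-1)/3$ in the direction $-\nabla\Loss(\theta)$.
\end{proof}

We next introduce a random checkpoint, which exists only in the analysis.
Let $\omega_t\in\{0,1\}$ satisfy $P(\omega_t=1)=4\alpha_t$, independently of one another, of the run and of $\tau$.
Set $\zz_0=\theta_0$.
Let $\zz_{t+1}=\theta_t$ if $\omega_t=1$, and $\zz_{t+1}=\zz_t$ otherwise.
From now on, $\E_t$ also conditions on $\omega_0,\dots,\omega_{t-1}$.
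The differences $\dd_t=\theta_t-\zz_t$ and $Y_t=\Loss(\theta_t)-\Loss(\zz_t)$ vanish at $t=0$ and satisfy
\begin{equation}\label{eq:recursion}
\dd_{t+1}=(1-\omega_t)\dd_t-\alpha_t\widehat\vv_t,\qquad Y_{t+1}=(1-\omega_t)Y_t+\Delta_t .
\end{equation}
Since $\E\|\dd_{t+1}\|\le(1-4\alpha_t)\E\|\dd_t\|+\alpha_tB$, induction gives $\E\|\dd_t\|\le B/4$.
Therefore
\begin{equation}\label{eq:uniform}
\E|Y_t|\le L_\theta B/4\qquad(0\le t\le T).
\end{equation}
If $f$ is continuous and $0\le f\le\Loss_\epsilon$, then summing $\E f(\zz_{t+1})-\E f(\zz_t)=4\alpha_t\E[f(\theta_t)-f(\zz_t)]$ gives
\begin{equation}\label{eq:transfer}
\E f(\zz_\tau)\le\E f(\theta_\tau)+\frac{f(\theta_0)}{4S}\le\E f(\theta_\tau)+\eta .
\end{equation}

\begin{lemma}\label{lem:distance}
We have $\E\|\dd_\tau\|^2\le C\eta$ and $\E\ip{\vv_\tau}{\dd_\tau}_-\le C\eta$.
\end{lemma}

\begin{proof}
By definition, $M(\zz_t)\le\Loss_\epsilon(\theta_t)+\|\dd_t\|^2$.
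Combining this with~\eqref{eq:weak} at $\zz=\zz_t$ yields
\begin{equation}\label{eq:negative}
\ip{\vv_t}{\dd_t}_-\le\Gamma(\zz_t)+\delta_t+\tfrac32\|\dd_t\|^2 .
\end{equation}
By~\eqref{eq:recursion} and then~\eqref{eq:negative},
\begin{align*}
\E_t\|\dd_{t+1}\|^2
&\le(1-4\alpha_t)\big(\|\dd_t\|^2-2\alpha_t\ip{\vv_t}{\dd_t}\big)+\alpha_t^2B^2\\
&\le(1-\alpha_t)\|\dd_t\|^2+2\alpha_t\big(\Gamma(\zz_t)+\delta_t\big)+\alpha_t^2B^2 .
\end{align*}
Summing gives $\E\|\dd_\tau\|^2\le2\E\,\Gamma(\zz_\tau)+C\eta$.
Lemma~\ref{lem:moreau} and~\eqref{eq:transfer} with $f=\Gamma$ give $\E\,\Gamma(\zz_\tau)\le C\eta$.
This proves the first bound, and~\eqref{eq:negative} then gives the second.
\end{proof}

For $1<\gamma<2$, let $H_t$ and $\qq_t$ be the quantities of Lemma~\ref{lem:geometry} for the pair $(\cc_t,\vv_t)$.
The slack in~\eqref{eq:certificate} is measured by
\[
R=\E\big[(1-H_\tau)\|\qq_\tau\|^2\big].
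\]
Lemma~\ref{lem:distance} alone gives $\E|Y_\tau|\le C\sqrt\eta$.
The last lemma improves this when the slack is small.

\begin{lemma}\label{lem:fluctuation}
For $1<\gamma<2$, we have $\E|Y_\tau|\le C(\eta+\sqrt{\eta R})$.
\end{lemma}

\begin{proof}
We start with the iterations where $H_t=0$.
Smoothness of $\Loss$ and the identity $(1-\lambda)\cc_t=\qq_t-\lambda\vv_t$ give
\[
Y_t\le\ip{\cc_t}{\dd_t}+\tfrac12\|\dd_t\|^2
\le\frac{\|\qq_t\|\|\dd_t\|+\lambda\ip{\vv_t}{\dd_t}_-}{1-\lambda}+\tfrac12\|\dd_t\|^2 .
\]
The last expression is nonnegative, so it also bounds $(Y_t)_+$.
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:distance},
\begin{equation}\label{eq:low}
\E\big[(1-H_\tau)(Y_\tau)_+\big]\le C(\eta+\sqrt{\eta R}).
\end{equation}

For the iterations where $H_t=1$, we use that $\ip{\cc_t}{\vv_t}$ is bounded below by a positive constant.
From~\eqref{eq:recursion} and the inequality $(y+\Delta)_+^2\le(y_++\Delta)^2$,
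\[
(Y_{t+1})_+^2\le(Y_t)_+^2+2(1-\omega_t)(Y_t)_+\Delta_t+\Delta_t^2 .
\]
Using~\eqref{eq:descent}, the independence of $\omega_t$, and $|\ip{\cc_t}{\vv_t}|\le L_\theta^2$, we obtain
\[
\E_t(Y_{t+1})_+^2\le(Y_t)_+^2-2\alpha_t(Y_t)_+\ip{\cc_t}{\vv_t}+C\alpha_t^2\big(1+|Y_t|\big).
\]
Summing and using~\eqref{eq:uniform} gives $\E[(Y_\tau)_+\ip{\cc_\tau}{\vv_\tau}]\le C\eta$.
By~\eqref{eq:sign},
\[
\frac{\gamma^2-1}{2}\,\E\big[H_\tau(Y_\tau)_+\big]\le C\eta+\frac14\E\big[(1-H_\tau)(Y_\tau)_+\big].
\]
Together with~\eqref{eq:low}, this shows that $\E(Y_\tau)_+\le C(\eta+\sqrt{\eta R})$.

Finally, \eqref{eq:transfer} with $f=\Loss$ gives $-\E Y_\tau\le\eta$.
The claim follows from $|Y_\tau|=2(Y_\tau)_+-Y_\tau$.
\end{proof}

We can now prove the theorem.

\begin{proof}
There is nothing to prove for $\gamma\le1$.
If $\gamma>2$, then $\|\vv_t\|\ge\gamma$ implies $\|\cc_t\|-1\ge\gamma-2$ by~\eqref{eq:ball}.
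Lemma~\ref{lem:moreau} and Markov's inequality give
\[
P(\|\vv_\tau\|\ge\gamma)\le\frac{6\,\E\,\Gamma(\theta_\tau)}{(\gamma-2)^2}\le C\eta .
\]

Let $1<\gamma<2$ and put $k_t=s/w(\|\cc_t\|)$.
On $[0,L_\theta]$, the function $w$ is Lipschitz, at least $(\gamma^2-1)/2$, and at most some $W=W(\gamma,L_\theta)$.
Since $\nabla\Loss$ is $1$-Lipschitz,
\[
0<k_t\le C,\qquad |k_{t+1}-k_t|\le C\alpha_t\|\widehat\vv_t\| .
\]
By~\eqref{eq:recursion},
\[
k_{t+1}Y_{t+1}-k_tY_t=k_t\Delta_t-\omega_tk_tY_t+(k_{t+1}-k_t)Y_{t+1},
\]
and $|Y_{t+1}|\le|Y_t|+L_\theta\alpha_t\|\widehat\vv_t\|$.
Taking $\E_t$ and using~\eqref{eq:descent} gives
\[
\E_t[k_{t+1}Y_{t+1}]-k_tY_t\le-\alpha_tk_t\ip{\cc_t}{\vv_t}+C\alpha_t|Y_t|+C\alpha_t^2 .
\]
We sum over $t$.
The boundary terms satisfy $k_0Y_0=0$ and $|\E[k_TY_T]|\le C$ by~\eqref{eq:uniform}, and $1/S\le\eta$.
Hence, by Lemma~\ref{lem:fluctuation},
\[
\E\big[k_\tau\ip{\cc_\tau}{\vv_\tau}\big]\le C\,\E|Y_\tau|+C\eta\le C(\eta+\sqrt{\eta R}).
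\]
Taking expectations in~\eqref{eq:certificate} now yields
\[
P(\|\vv_\tau\|\ge\gamma)\le\Psi+C\eta+C\sqrt{\eta R}-\frac{R}{2W}\le\Psi+\Big(C+\frac{C^2W}{2}\Big)\eta .
\]
This proves~\eqref{eq:main}.

The standard step size is admissible for $T\ge16$, so the asymptotic claim follows for $\gamma\ne2$.
For $\gamma=2$, apply it at $\gamma'<2$ and let $\gamma'\uparrow2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:path}}\label{app:path}

\begin{proof}
Fix $\gamma\ne2$ and an integer $S_0\ge1$.
Discarding finitely many iterations does not change the limit superior, so assume $\alpha_t\le1/4$.
Split the iterations into consecutive blocks $I_1,I_2,\dots$, each with total step size in $[S_0,S_0+1]$.
Let $t_j$ be the first index of $I_j$, and put
\[
X_j=\sum_{t\in I_j}\alpha_t\big(\mathbf1\{\|\vv_t\|\ge\gamma\}-\Psi(\gamma)\big).
\]
Theorem~\ref{thm:main}, applied conditionally on the history at time $t_j$, gives
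\[
\E_{t_j}X_j\le C\Big(1+\Loss_\epsilon(\theta_{t_j})+\sum_{t\in I_j}\alpha_t^2\Big).
\]
The variables $X_j-\E_{t_j}X_j$ are uniformly bounded martingale differences, so their averages tend to zero almost surely.
Also $\sum_t\alpha_t^2/\sum_t\alpha_t\to0$, and an incomplete final block contributes at most $S_0+1$ to the numerator.
The limit superior is therefore almost surely at most
\[
\Psi(\gamma)+C\big(1+\sup_t\Loss_\epsilon(\theta_t)\big)/S_0 .
\]
This holds simultaneously for all integers $S_0\ge1$ and all positive rational $\gamma\ne2$.
Let $S_0\to\infty$.
The claim for all $\gamma$ follows because the events are monotone in $\gamma$ and $\Psi$ is continuous.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}\label{app:any}

\begin{proof}
\emph{Upper bound.}
By~\eqref{eq:ball}, $\ip{\cc_t}{\vv_t}\ge\|\vv_t\|^2-\|\vv_t\|$.
Summing the first inequality of~\eqref{eq:descent} and using $\Loss\ge0$, we get
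\[
\E\big(2\|\vv_\tau\|-1\big)^2\le1+4\,\E\ip{\cc_\tau}{\vv_\tau}\le1+\frac{4\Loss(\theta_0)+2B^2\sum_t\alpha_t^2}{S}.
\]
Markov's inequality gives~\eqref{eq:any} after undoing the normalization.

\emph{Lower bound.}
Let $p=2$, $N=1$, $\x_1=\zero\in\R^2$ and $\epsilon=1$.
Here we do not normalize $L_{\theta\theta}$.
Fix $\rho\in(1,2)$, put $\bar\gamma=1+\rho(\gamma-1)$, and choose $0<\mu<1/(2\bar\gamma-1)$.
Then $\mu(\bar\gamma-1)<(1-\mu)/2$.
So there is a smooth $2\pi$-periodic function $\psi$ with $-\frac12\le\psi'\le\bar\gamma-1$ everywhere and $\psi'=\bar\gamma-1$ on an arc $J$ of length $2\pi\mu$.

Let $f:\R^2\to\R$ be smooth and compactly supported, with $f(\theta)=\psi(\arg\theta)$ for $\frac12\le\|\theta\|\le2$.
Let $U$ be the projection onto the unit disk, take $\Phi$ from Appendix~\ref{app:lower}, and set
\[
g(\x,\theta)=K+f(\theta)+\ip{U(\x)}{\Phi(\theta)},
\]
with $K$ large enough that $g\ge0$.
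Assumption~\ref{ass:smooth} holds with $L_{\theta\x}=1$, a finite $L_\theta$, and every sufficiently large $L_{\theta\theta}$.
Choose $L_{\theta\theta}$ so that also $1+\bar\gamma^2/L_{\theta\theta}^2\le\rho^2$, and let $\alpha=1/(L_{\theta\theta}\sqrt T)$.

Start at $\theta_0=(1,0)$, and let the attack play the counterclockwise unit vector $\mathbf t(\theta_t)$ orthogonal to $\theta_t$.
As long as $1\le\|\theta_t\|\le\rho$,
\[
\vv_t=\Big(1+\frac{\psi'(\arg\theta_t)}{\|\theta_t\|}\Big)\mathbf t(\theta_t),\qquad
\tfrac12\le\|\vv_t\|\le\bar\gamma,\qquad
\|\theta_{t+1}\|^2=\|\theta_t\|^2+\alpha^2\|\vv_t\|^2 .
\]
By induction, $1\le\|\theta_t\|\le\rho$ for all $t\le T$.
Whenever $\arg\theta_t\in J$, we have $\|\vv_t\|\ge1+(\bar\gamma-1)/\rho=\gamma$.

Each step turns the iterate clockwise by the angle $\arctan(\alpha\|\vv_t\|/\|\theta_t\|)$, which lies between $\arctan(\alpha/(2\rho))$ and $\alpha\bar\gamma$.
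A full turn therefore contains at least $2\pi\mu/(\alpha\bar\gamma)-O(1)$ iterates with argument in $J$, and at most $4\pi\rho(1-\mu)/\alpha+O(1)$ others.
The last, incomplete turn has $O(1/\alpha)=o(T)$ iterates.
Thus
\[
\liminf_{T\to\infty}P(\|\vv_\tau\|\ge\gamma)\ge\frac{\mu}{\mu+2\rho\bar\gamma(1-\mu)} .
\]
As $\mu\uparrow1/(2\bar\gamma-1)$ and $\rho\downarrow1$, the right-hand side tends to $1/(1+4\gamma(\gamma-1))=(2\gamma-1)^{-2}$.

For other $p$, compose the loss with $\mathbf A^\top$ as at the end of Appendix~\ref{app:lower}.
The attack plays the preimage of $\mathbf t(\theta_t)$ of least Euclidean norm in the unit $\ell_p$ ball.
The claim follows from the continuity of $(2\gamma-1)^{-2}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:relu}}\label{app:reluproof}

\begin{proof}
We use the original units.
Let $f$ be the convolution of $\Loss$ with a smooth probability density supported in the ball of radius $\zeta$ around the origin.
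Then $f\ge0$, and $\nabla f$ is Lipschitz because $\Loss$ is Lipschitz.
The vector $\nabla f(\theta_t)$ is an average of clean gradients at points within distance $\zeta$ of $\theta_t$.
Assumption~\ref{ass:relu} therefore gives
\[
\|\vv_t-\nabla f(\theta_t)\|\le r_\zeta,\qquad r_\zeta=r'+L_{\theta\theta}\zeta .
\]
The upper bound in Appendix~\ref{app:any} uses only such a distance bound, the nonnegativity and smoothness of the reference function, and a bounded second moment of $\widehat\vv_t$.
Apply it with $f$ and $r_\zeta$ in place of $\Loss$ and $r$.
For small $\zeta$, the limit superior is at most $(2\gamma r'/r_\zeta-1)^{-2}$.
Letting $\zeta\to0$ completes the proof.
\end{proof}

\end{document}
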